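Claude

*Autonomous unpublished manuscript*

UDC 517.977

# On the exact number of programmed iterations in the retention problem

**Abstract.** The retention problem for an abstract dynamical system with a possibly non-decomposable set of disturbances is known to be solved by $|N|^+$ programmed iterations, where $N$ is the set of admissible states. We replace this bound by three sharp ones. If each disturbance admits at most $\lambda\ge\aleph_0$ histories at each non-final instant, the bound is $\lambda^+$. If the data are analytic and, at each instant after the initial one, only countably many disturbances are compatible with a given one, it is $\omega_1$. For Borel or projective data it is the closure ordinal $\kappa_{\mathbb R}<\mathfrak c^+$ of positive induction on the reals. The last bound is attained by a fixed planar system with a two-point control set, a closed cone as phase constraint, and a compact set of smooth disturbances. No other positive elementary induction solves that problem in fewer steps.

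**Keywords:** retention problem, non-decomposable set of disturbances, quasistrategy, programmed iterations, closure ordinal.

## Introduction

We study how long the method of programmed iterations [3] must run to solve the game problem of retention [5] in quasistrategies. Under compactness and closedness assumptions an ordinary sequence of iterations is enough [3, 13]. Serkov removed these assumptions by iterating transfinitely [9], and then also removed the assumption that disturbances can be glued together [10]. His theorem uses an ordinal whose cardinality exceeds that of the set $N$ of admissible states. For a differential system this means at least $\mathfrak c^+$ steps. Later work treats the approach problem [11] and non-anticipation at finitely many instants [12].

Theorem 1 below lowers the bound of [10] and gives its optimal value in three classes of problems. Theorem 2 determines which iteration lengths occur for one planar system as its set of disturbances varies. Theorem 3 shows that the full length $\kappa_{\mathbb R}$ is also needed in a linear game with a two-point control set in which all continuous disturbances bounded by 1 are allowed.

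The upper bounds adapt standard arguments from the theory of inductive definitions [2, 4, 7]. The main work lies in the lower bounds. They use Moschovakis's description of inductive sets by games [6] and the device of placing infinitely many moves in a bounded time interval (cf. [1]). The closest lower bound known to us is Platzer's [8, Theorem 3.8]: the closure ordinal for hybrid games is at least the countable ordinal $\omega_1^{CK}$.

## 1. Statement of the problem

**Notation.** We work in ZFC. The successor of a cardinal $\lambda$ is $\lambda^+$, the first uncountable ordinal is $\omega_1$, and $\mathfrak c=|\mathbb R|$. Time ranges over a nonempty set $I\subset\mathbb R$, and $I_t=I\cap[t,\infty)$. The restriction of a function, or of a set of functions, to $I\cap(-\infty,t]$ is marked by $|_t$. We write $h=_th'$ for $h|_t=h'|_t$.

**Dynamical system.** The setting is that of [10]. Nonempty sets $C\subset X^I$ of trajectories and $\Omega\subset Y^I$ of disturbances are given. To each $(t,x,v)\in I\times C\times\Omega$ corresponds a nonempty bundle $S(t,x,v)\subset C$. For all $\tau\in I_t$,

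$$h\in S(t,x,v)\ \Rightarrow\ h=_tx,\tag{1}$$

$$x=_tx'\ \Rightarrow\ S(t,x,v)=S(t,x',v),\tag{2}$$

$$h\in S(t,x,v)\ \Rightarrow\ h\in S(\tau,h,v),\tag{3}$$

$$\bigl(S(t,x,v)|_\tau=S(t,x,w)|_\tau,\ \ h\in S(t,x,v)\bigr)\ \Rightarrow\ S(\tau,h,w)\subset S(t,x,w).\tag{4}$$

Fix an initial history $(t_0,x_0)$ and put $S_0(v)=S(t_0,x_0,v)$. Write $v\sim_tw$ if $S_0(v)|_t=S_0(w)|_t$. The class $[v]_t$ of $v$ under this relation shrinks as $t$ grows. A *state* is a triple $(t,x,v)$ with $t\in I_{t_0}$ and $x|_t\in S_0(v)|_t$. States $(t,x,v)$ and $(t,x',v')$ are *equivalent* if $x=_tx'$ and $v\sim_tv'$. In particular, all initial states $(t_0,x_0,v)$ are equivalent.

**Control procedures and the retention problem.** A *quasistrategy* at a state $z=(t,x,v)$ assigns to each $w\in[v]_t$ a nonempty set $q(w)\subset S(t,x,w)$, so that
$$w\sim_sw'\ \Rightarrow\ q(w)|_s=q(w')|_s\qquad(s\in I).$$

The phase constraint is a set $D\subset I\times C$ containing $(t_0,x_0)$. Membership of $(t,x)$ in $D$ depends only on $t$ and $x|_t$. Let $N$ be the set of states $(t,x,v)$ with $(t,x)\in D$.

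A quasistrategy is *resolving* if $(\tau,h,w)\in N$ for all $w\in[v]_t$, $h\in q(w)$ and $\tau\in I_t$. The *solvability set* $W$ consists of the states in $N$ at which a resolving quasistrategy exists.

## 2. The number of iterations that resolves the retention problem

**The programmed absorption operator and its iterations.** For a set $H$ of states, a state $z=(t,x,v)$ and $w\in[v]_t$, put
$$\Pi(w\,|\,z,H)=\{h\in S(t,x,w):(\tau,h,w)\in H\ \ \forall\tau\in I_t\},$$
$$\mathbf A(H)=\{z=(t,x,v)\in H:\Pi(w\,|\,z,H)\ne\varnothing\ \ \forall w\in[v]_t\}.$$
Let $W_0=N$ and $W_{\alpha+1}=\mathbf A(W_\alpha)$, and take intersections at limit ordinals. A state has *rank* $\alpha$ if it belongs to $W_\alpha\setminus W_{\alpha+1}$. The theorem of [10] gives $W_\sigma=W$ for $\sigma=|N|^+$.

**Inductive sets.** Let $\varphi(y,L)$ be a formula built from Borel relations and atoms $f(y_1,\dots,y_k)\in L$, with $f$ Borel, by means of $\wedge$, $\vee$ and quantifiers over standard Borel spaces. We call the monotone operator $\Phi(L)=\{y:\varphi(y,L)\}$ *elementary*.

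Put $\Phi^0=\varnothing$ and $\Phi^{\alpha+1}=\Phi(\Phi^\alpha)$, and take unions at limits. The least $\alpha$ with $\Phi^{\alpha+1}=\Phi^\alpha$ is the *closure ordinal* of $\Phi$, and the corresponding set is denoted by $\Phi^\infty$. Preimages of the sets $\Phi^\infty$ under Borel maps are called *inductive*. All projective sets are inductive.

The supremum of the closure ordinals of elementary operators is denoted by $\kappa_{\mathbb R}$. It satisfies $\omega_1<\kappa_{\mathbb R}<\mathfrak c^+$. Up to Borel coding, these operators are the positive elementary inductions, with parameters, on $(\mathbb R,+,\cdot,\mathbb Z)$. We use two facts about them [7, §§2B, 5D].

- **(M1)** If the closure ordinal of an elementary operator $\Phi$ is less than $\kappa_{\mathbb R}$, then the complement of $\Phi^\infty$ is inductive.
- **(M2)** Some inductive set $P\subset[0,1]$ has a complement that is not inductive.

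**Theorem 1.** *In each of the following cases $W_\sigma=W$, and $\Pi(\cdot\,|\,z,W_\sigma)$ is a resolving quasistrategy at every $z\in W_\sigma$.*

*(i) $\sigma=\lambda^+$, where $\lambda$ is an infinite cardinal such that $|\{x|_t:(t,x,v)\in N\}|\le\lambda$ for every $v\in\Omega$ and every $t\in I_{t_0}$ that is not the greatest element of $I$.*

*(ii) $\sigma=\omega_1$, provided that the classes $[v]_t$ are at most countable for $t>t_0$, that $C$ is a standard Borel space, and that each relation $=_t$ and each set $\Pi(w\,|\,z,N)$ is analytic.*

*(iii) $\sigma=\kappa_{\mathbb R}$, provided that $I$ is Borel, that $C$ and $\Omega$ are standard Borel spaces, and that $D$, the graph of $S_0$ and $\{(t,h,h'):h=_th'\}$ are projective.*

*All three bounds are sharp. In each case, and for each $\lambda$ in (i), every $\alpha<\sigma$ is the rank of the initial state in some problem satisfying the hypothesis.*

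For infinite $N$, case (i) always applies with $\lambda=|N|$, which recovers the theorem of [10]. The hypothesis of (i), however, does not involve the size of $\Omega$. For example, if $I=\mathbb N$ and $X$ is countable, then $\omega_1$ iterations suffice for every set of disturbances.

**Differential systems.** In the next two theorems $I=[0,1]$, $C=C(I,\mathbb R^d)$ and $(t_0,x_0)=(0,0)$. The bundle $S(t,x,v)$ consists of the continuations of $x|_t$ that solve the given equation on $[t,1]$ for some measurable control $u$ with values in $\{-1,1\}$. Conditions (1)–(4) hold because controls can be concatenated. The constraint has the form $(t,x(t))\in F$ with $F\subset I\times\mathbb R^d$ closed.

Such a problem *represents* a set $P\subset[0,1]$ if there is a continuous map $z:[0,1]\to N$ with $P=\{c:z(c)\notin W\}$.

**Theorem 2.** *Consider the problem*
$$\dot x_1=v_1u+v_2,\qquad \dot x_2=v_3u,\qquad u\in\{-1,1\},\qquad |x_2|\le|x_1|,\tag{5}$$
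*with $\Omega\subset C^\infty(I,\mathbb R^3)$.*

*(a) As $\Omega$ varies, the ranks of the initial state are exactly the ordinals below $\mathfrak c^+$.*

*(b) As $\Omega$ varies over sets compact in $C^\infty$, they are exactly the ordinals below $\kappa_{\mathbb R}$.*

*(c) Every inductive $P\subset[0,1]$ is represented with some compact $\Omega$.*

**Theorem 3.** *There are $B,G\in C^\infty(I,\mathbb R^4)$ with the following property. For every inductive $P\subset[0,1]$ there is a closed $F$ such that the problem*
$$\dot x=B(t)u+G(t)v,\qquad u\in\{-1,1\},\qquad |v|\le1,\qquad (t,x(t))\in F\tag{6}$$
*represents $P$. Here $\Omega$ may be the set of all continuous disturbances, or the set of all measurable ones, regarded as elements of $L_1$.*

**Corollary.** *For a suitable compact $\Omega$ in (5), and for a suitable closed $F$ in (6), the least $\sigma$ with $W_\sigma=W$ is $\kappa_{\mathbb R}$. In these problems $W$ is not inductive, and hence not projective. Moreover, if $N\setminus W=N\cap f^{-1}(\Psi^\infty)$ for an elementary operator $\Psi$ and a Borel map $f$, then the closure ordinal of $\Psi$ is $\kappa_{\mathbb R}$.*

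## 3. Upper bounds

**Properties of the iterations.** Part (d) of the following lemma is due to Serkov [10]. We prove it for completeness.

**Lemma 1.** *Let $z=(t,x,v)$ be a state and let $w\in[v]_t$.*

*(a) $S(t,x,w)=\{h\in S_0(w):h=_tx\}$.*

*(b) Each $W_\alpha$ is closed under equivalence of states.*

*(c) If $h\in\Pi(w\,|\,z,W_{\alpha+1})$, $s\in I_t$ and $w'\sim_sw$, then some $h'\in\Pi(w'\,|\,z,W_\alpha)$ satisfies $h'=_sh$.*

*(d) $W=\mathbf A(W)\subset W_\alpha$ for all $\alpha$. If $W_{\sigma+1}=W_\sigma$, then $W_\sigma=W$, and $\Pi(\cdot\,|\,z,W_\sigma)$ is a resolving quasistrategy whenever $z\in W_\sigma$.*

*(e) If $t=\max I$ and $z\in N$, then $z\in W$.*

*(f) Let $s\in I_t$, $[w]_t=[w]_s$ and $h\in S_0(w)$, and let $(\tau,h)\in D$ for all $\tau\in I\cap[t,s]$. If $(s,h,w)\in W_\alpha$, then $(\tau,h,w)\in W_\alpha$ for all these $\tau$.*

*Proof.* (a) Choose $y\in S_0(v)$ with $y=_tx$. By (2) and (4), $S(t,x,w)=S(t,y,w)\subset S_0(w)$. Together with (1) this gives one inclusion. The other follows from (3) and (2).

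(b) The set $N$ has this property. It is preserved by intersections and, in view of (2), by $\mathbf A$.

(c) Since $(s,h,w)\in W_{\alpha+1}$, there is $h'\in\Pi(w'\,|\,(s,h,w),W_\alpha)$. By (a), $h'=_sh$ and $h'\in S(t,x,w')$. For $t\le\tau\le s$ the state $(\tau,h',w')$ is equivalent to $(\tau,h,w)$, so it lies in $W_\alpha$.

(d) Let $q$ be resolving at $z$, and let $h\in q(w)$ and $\tau\in I_t$. The sets $\{h'\in q(w'):h'=_\tau h\}$, for $w'\in[w]_\tau$, are nonempty. By (a) they form a resolving quasistrategy at $(\tau,h,w)$. Hence $q(w)\subset\Pi(w\,|\,z,W)$, and $W=\mathbf A(W)$. Monotonicity of $\mathbf A$ gives $W\subset W_\alpha$.

If $z\in W_\sigma=W_{\sigma+1}$, the values of $\Pi(\cdot\,|\,z,W_\sigma)$ are nonempty. Non-anticipation follows from (1) for $s\le t$ and from (c) for $s>t$. This quasistrategy is resolving because $W_\sigma\subset N$.

(e) Take $q\equiv\{x\}$.

(f) Use induction on $\alpha$; the zero and limit cases are clear. Let $(s,h,w)\in W_{\alpha+1}$. By the induction hypothesis, $(\tau,h,w)\in W_\alpha$ for $t\le\tau\le s$. For $w'\in[w]_\tau=[w]_s$ choose $h'\in\Pi(w'\,|\,(s,h,w),W_\alpha)$. By (a) and (b), $h'\in\Pi(w'\,|\,(\tau,h,w),W_\alpha)$. Thus $(\tau,h,w)\in W_{\alpha+1}$. ∎

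By Lemma 1(d), the upper bounds of Theorem 1 follow once we show that $W_{\sigma+1}=W_\sigma$.

**Case (i).** Fix $z=(t,x,v)\in W_{\lambda^+}$ and $w\in[v]_t$. Let $J$ be an at most countable cofinal subset of the set of non-greatest elements of $I_t$.

For $s\in J$ and $h\in\Pi(w\,|\,z,N)$, let $\rho(s,h)$ be the least $\alpha<\lambda^+$, if one exists, such that $(\tau,h,w)\notin W_\alpha$ for some $\tau\in I\cap[t,s]$. By Lemma 1(b) it depends only on $s$ and $h|_s$. So $\rho$ takes at most $\lambda$ values. Since $\lambda^+$ is regular, they are bounded by some $\beta<\lambda^+$.

As $z\in W_{\beta+1}$, there is $h\in\Pi(w\,|\,z,W_\beta)$. For this $h$ no $\rho(s,h)$ can be defined. Hence $(\tau,h,w)\in W_{\lambda^+}$ for every non-greatest $\tau\in I_t$. Lemma 1(e) covers the greatest element, if there is one. Therefore $\Pi(w\,|\,z,W_{\lambda^+})\ne\varnothing$. ∎

**Case (ii).** We use the boundedness theorem: a well-founded analytic relation on a standard Borel space has countable height [4, Theorem 31.1].

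Fix $z=(t,x,v)\in W_{\omega_1}$ and $w\in[v]_t$. By Lemma 1(e) we may assume that $I'=I\cap(t,\infty)$ is nonempty. The set $V=\bigcup_{s\in I'}[w]_s$ is at most countable, since $I'$ has a countable coinitial subset. It is also closed under every $\sim_s$ with $s\in I'$. Choose an at most countable $J\subset I'$ that contains a cofinal subset of $\{s\in I':w'\sim_sw''\}$ for every pair $w',w''\in V$.

Let $\mathcal T$ be the tree of sequences $p=(s_1,w_1,\dots,s_n,w_n)$, $n\ge0$, such that $s_i\in J$, $w_i\in V$ and $w_i\sim_{s_i}w_{i-1}$, where $w_0=w$. Write $w_p=w_n$, and let $p^-$ be the parent of $p$. We seek trajectories $h_p$, $p\in\mathcal T$, with
$$h_p\in\Pi(w_p\,|\,z,N),\qquad h_p=_{s_n}h_{p^-}\ \ \text{if } n\ge1.\tag{7}$$

Enumerate $\mathcal T$ as $p_0,p_1,\dots$, with parents before children. Let $R$ be the tree of finite sequences $(h_{p_0},\dots,h_{p_k})$ satisfying (7). It is an analytic subset of $\bigsqcup_kC^{k+1}$. Say that such a sequence is *$\alpha$-good* if $h_{p_j}\in\Pi(w_{p_j}\,|\,z,W_\alpha)$ for all $j\le k$.

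By Lemma 1(c), an $\alpha$-good sequence has a $\beta$-good one-term extension for each $\beta<\alpha$. If $R$ were well-founded, induction would show that $\alpha$-good sequences have height at least $\alpha$. But $\alpha$-good one-term sequences exist for every $\alpha<\omega_1$, because $z\in W_{\omega_1}$. This contradicts the boundedness theorem. So $R$ has an infinite branch, and it solves (7).

We now show by induction on $\alpha\le\omega_1$ that $(\tau,h_p,w_p)\in W_\alpha$ for all $p\in\mathcal T$ and $\tau\in I_t$. Only the step from $\alpha$ to $\alpha+1$ needs proof. For $\tau=t$ the state is equivalent to $z$. Let $\tau>t$ and $w'\sim_\tau w_p$. Then $w'\in V$, and $w'\sim_sw_p$ for some $s\in J$ with $s\ge\tau$. For the child $p'=(p,s,w')$, the induction hypothesis and Lemma 1(a) give
$$h_{p'}\in\Pi(w'\,|\,(\tau,h_p,w_p),W_\alpha).$$
This completes the step. At the root we obtain $h_{p_0}\in\Pi(w\,|\,z,W_{\omega_1})$. ∎

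**Case (iii).** The ternary relation $v\sim_tw$ and the set $N$ are projective. Put $\Phi(L)=N\setminus\mathbf A(N\setminus L)$. By Lemma 1(a), a triple $z=(t,x,v)$ belongs to $\Phi(L)$ if and only if $z\in N$ and either $z\in L$ or
$$\exists w\sim_tv\ \ \forall h\ \Bigl[h\notin S_0(w)\ \vee\ h|_t\ne x|_t\ \vee\ \exists\tau\in I_t\,\bigl((\tau,h)\notin D\ \vee\ (\tau,h,w)\in L\bigr)\Bigr].$$
Thus $\Phi$ is elementary. By induction $\Phi^\alpha=N\setminus W_\alpha$, so $W_{\kappa_{\mathbb R}+1}=W_{\kappa_{\mathbb R}}$. ∎

Case (iii) covers (5) with compact $\Omega$, and it covers (6). Indeed, the controls form a closed subset $U$ of $L_1$, and the graph of $S_0$ is a continuous image of the Polish space $\Omega\times U$.

## 4. Sharpness of the bounds

**Cases (i) and (ii).** Fix an ordinal $\alpha$. Let $I=\mathbb N$ and $t_0=0$, and let $\Omega$ be the set of eventually zero binary sequences. Put
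$$X=\Bigl(\bigl((\alpha+1)\times\{0,1\}\bigr)\cup\{*,\dagger\}\Bigr)\times\{0,1\},\qquad C=X^{\mathbb N}.$$
The second component at time $n+1$ records $v(n)$. Hence $v\sim_nw$ means that $v$ and $w$ agree before time $n$.

The first component starts at $(\alpha,0)$, and the values $*$ and $\dagger$ are absorbing. From $(\beta,i)$ at time $n$ it moves as follows:

- to $*$, if $v(n)\ne i$;
- to any $(\beta',j)$ with $\beta'<\beta$, if $v(n)=i$ and $\beta>0$;
- to $\dagger$, if $v(n)=i$ and $\beta=0$.

Bundles defined by these one-step transitions satisfy (1)–(4). The constraint forbids the current value $\dagger$, so states with value $*$ lie in $W$.

We claim that a state at time $n$ with value $(\beta,i)$ lies in $W_\gamma$ if and only if $\gamma\le\beta$. The zero and limit cases are clear. Assume the claim for $\gamma$. If $\beta\le\gamma$, a disturbance with $w(n)=i$ sends every motion out of $W_\gamma$. If $\beta>\gamma$, the motion either goes to $*$ at once, or can be led to $(\gamma,1-w(n+1))$ and then to $*$. In both situations it stays in $W_\gamma$. This proves the claim for $\gamma+1$.

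The initial state therefore has rank $\alpha$. Hypothesis (i) holds if $\alpha<\lambda^+$. Hypothesis (ii) holds if $\alpha<\omega_1$, since $C$ is then Polish and the relevant sets are closed. Sharpness in case (iii) will follow from Theorem 2(b).

**An auxiliary game.** Let $Q_n$ be the cube of *positions*
$$p=(a_0,b_0,\dots,a_{n-1},b_{n-1},a_n),\qquad a_j\in[-1,1],\quad b_j\in[0,1],$$
and let $Q$ be the topological sum of the $Q_n$. At $p$, player I chooses $b$, then player II chooses $a$, and the position becomes $(p,b,a)$. For $K\subset Q$ put
$$\Gamma(L)=K\cup\{p:\exists b\ \forall a\ \ (p,b,a)\in L\},$$
and let $L_\alpha=\Gamma^\alpha$ and $L_\infty=\Gamma^\infty$ be its stages and limit. From $L_{\alpha+1}\setminus K$ player I can force a move into $L_\alpha$. Outside $L_\infty$ player II can keep the play outside $L_\infty$. So $L_\infty$ is the set of positions from which I can force a visit to $K$.

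Call a subset of $Q$ *periodic* if membership in it depends on the $a_j$ only modulo 1. If $K$ is periodic, so is every $L_\alpha$.

**Lemma 2.** *(a) For every $\alpha<\mathfrak c^+$ there is a periodic $K$ such that the position $(0)\in Q_0$ lies in $L_{\alpha+1}\setminus L_\alpha$.*

*(b) For every inductive $P\subset[0,1]$ there is a closed periodic $K$, disjoint from $Q_0\cup Q_1$, such that $(a_0,b_0,a_1)\in L_\infty$ if and only if $b_0\in P$.*

*(c) If $\alpha<\kappa_{\mathbb R}$, the set $K$ in (a) can be chosen closed.*

*Proof.* (a) For $0<\beta\le\alpha$ fix a 1-periodic surjection $e_\beta:\mathbb R\to\beta$, and put $e_0\equiv0$. Define $o=\alpha$ on $Q_0$ and $o(p,b,a)=e_{o(p)}(a)$. For $K=\{p:o(p)=0\}$, induction gives $L_\gamma=\{p:o(p)<\gamma\}$.

(b) Write $P=f^{-1}(\Phi^\infty)$, where $f$ is Borel and $\Phi$ is given by a formula $\varphi$. We first recall the evaluation game for $\varphi$ (cf. [6]). Its positions are subformulas of $\varphi$ with values assigned to their free variables. They form a standard Borel space $E$. The moves are these:

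- at $\vee$ or $\exists$, player I chooses a disjunct or a value;
- at $\wedge$ or $\forall$, player II chooses a conjunct or a value;
- an atom asserting $y\in L$ is replaced by $\varphi(y,L)$;
- at a Borel atom the position stays fixed.

Code the choices of I and II by numbers $b,m\in[0,1]$. This gives a Borel transition map $g:E\times[0,1]^2\to E$. Let $E_0\subset E$ be the Borel set of true Borel atoms.

Player I can force a visit to $E_0$ exactly from the positions that are true for $L=\Phi^\infty$. Indeed, II can keep a false position false, because $\Phi(\Phi^\infty)=\Phi^\infty$. From a position true for $L=\Phi^\gamma$, player I preserves this truth until an atom is reached. If that atom asserts $y\in L$, then $\varphi(y,\Phi^\beta)$ holds for some $\beta<\gamma$, and I continues with $\beta$. The ordinal can drop only finitely often, so the play reaches $E_0$.

We now make the target closed. A tuple $(b_0,b_1,m_2,\dots,b_{n-1},m_n)$ with $n\ge2$ determines the play
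$$y_1=\varphi(f(b_0),L),\qquad y_{j+1}=g(y_j,b_j,m_{j+1}).$$
The tuples with $y_n\notin E_0$ form a Borel subset of $[0,1]^{2n-1}$. It is the projection of a closed subset of $[0,1]^{2n-1}\times\mathbb N^{\mathbb N}$ [4, §14]. Identifying $\mathbb N^{\mathbb N}$ with the irrationals in $[0,1]$, we see that it is the projection of a $G_\delta$ set $G_n\subset[0,1]^{2n}$.

Fix a continuous 1-periodic surjection $(m,l):\mathbb R\to[0,1]^2$. Call $p\in Q_n$, $n\ge2$, *faulty* if
$$\bigl(b_0,b_1,m(a_2),\dots,b_{n-1},m(a_n),l(a_n)\bigr)\notin G_n.$$
The complement of $G_n$ is an increasing union of closed sets. Their preimages $F_{n,k}\subset Q_n$, $k\in\mathbb N$, are closed and periodic, and they exhaust the faulty positions in $Q_n$.

Let $K\cap Q_n$ consist of the positions that have an initial segment in $F_{j,n}$ for some $j$ with $2\le j\le n$. Then $K$ is closed, periodic and disjoint from $Q_0\cup Q_1$. An infinite play meets $K$ if and only if it has a faulty initial segment.

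If $b_0\in P$, player I forces $y_n\in E_0$ for some $n\ge2$, and the position is then faulty. If $b_0\notin P$, player II chooses $m_n$ so that $y_n$ stays false. He then chooses a last coordinate $l_n$ that puts the tuple in $G_n$, and plays an $a_n$ with $(m(a_n),l(a_n))=(m_n,l_n)$. No faulty position arises.

(c) Apply (b) to the set $P$ from (M2). The operator $\Gamma$ is elementary, and by (M1) its closure ordinal is $\kappa_{\mathbb R}$. So there is $p\in L_{\alpha+1}\setminus L_\alpha$. The closed periodic set
$$K'=\{(a_0,b_0,a_1,\dots,a_n):n\ge0,\ (p,b_0,a_1,\dots,a_n)\in K\}$$
makes the game from $(0)$ a copy of the original game from $p$. ∎

**The planar system.** Put $t_n=1-2^{-n}$ and $r_n=2^{-n^2}$. Let $\phi_0\in C^\infty(\mathbb R)$ be positive on $(0,1/2)$, vanish elsewhere and have integral 1. Then $\phi_n(t)=2^n\phi_0(2^n(t-t_n))$ has the same properties relative to $(t_n,t_{n+1})$.

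We shall use the following *switching test*. Let $\dot y=r\phi_nu$ with $r>0$ and $u\in\{-1,1\}$. The bound $|y|\le\delta$ on $(t_n,t_{n+1})$ cannot be met if $\delta=0$, because $\dot y\ne0$ almost everywhere there. If $\delta>0$ and $y(t_n)=0$, it can be met with $y(t_{n+1})=0$. To do so, alternate $u$ on a large even number of subintervals over which $\phi_n$ has equal integrals.

Define *move blocks* and *test blocks* by
$$M_n(a,b)=\bigl(r_{n+1}\phi_n,\ r_n(b\dot\phi_n-a\phi_n),\ 0\bigr),\qquad T_n(a)=\bigl(0,\ -r_na\phi_n,\ r_n\phi_{n+1}\bigr).$$
For $K\subset Q$, let $\Omega_K$ consist of the disturbances
$$\sum_{j=0}^\infty M_j(a_j,b_j)\qquad\text{with arbitrary } a_j\in[-1,1],\ b_j\in[0,1],$$
and
$$\sum_{j<n}M_j(a_j,b_j)+T_n(a_n)\qquad\text{with } (a_0,b_0,\dots,a_n)\in K.$$

The $C^k$ norm of a block numbered $n$ is $O(2^{-n^2+(k+2)n})$, uniformly in its parameters. Hence $\Omega_K\subset C^\infty(I,\mathbb R^3)$. If $K$ is closed, then $\Omega_K$ is compact. Indeed, any sequence in $\Omega_K$ has a subsequence whose parameters converge coordinatewise and whose number of blocks converges in $\mathbb N\cup\{\infty\}$. That subsequence converges in $\Omega_K$.

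For $v\in\Omega_K$ we have $v_1,v_3\ge0$. Over the bundle $S_0(v)$, the extreme values of $x_1(s)$ are $\int_0^s(v_2\pm v_1)$, and the maximum of $x_2(s)$ is $\int_0^sv_3$. Thus $v\sim_tw$ if and only if $v=w$ on $[0,t]$.

Since $\phi_n(t_n)=0$, the functions $\phi_n$ and $\dot\phi_n$ are linearly independent on every interval $(t_n,t)$. Consequently, for $t_n<t\le t_{n+1}$,
$$v\sim_tw\iff v\text{ and }w\text{ have the same blocks numbered at most }n.\tag{8}$$

Call a state $(t_n,h,v)$ a *node* if the blocks of $v$ numbered $j<n$ are all moves $M_j(a_j,b_j)$. Its *label* is
$$(a_0,b_0,\dots,a_{n-1},b_{n-1},\xi_n),\qquad \xi_n=h_1(t_n)/r_n.$$
If $|\xi_n|>1$, the label is outside $Q$, and so outside every $L_\alpha$. At every node $h_2(t_n)=0$.

Under the block $M_n(a_n,b_n)$, the attainable values of $\xi_{n+1}$ fill the interval
$$\frac{r_n}{r_{n+1}}(\xi_n-a_n)+[-1,1].\tag{9}$$
Under the block $T_n(a_n)$, we have $x_2=0$ up to $t_{n+1}$ and $x_1=r_n(\xi_n-a_n)$ from $t_{n+1}$ on. By the switching test, the constraint can then be met on $[t_n,1]$ if and only if $\xi_n\ne a_n$.

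The next lemma says that one programmed iteration accounts for exactly one round of the auxiliary game, even though a disturbance may contain infinitely many blocks.

**Lemma 3.** *Let $K$ be periodic and let $\Omega=\Omega_K$ in (5). A node lies in $W_\alpha$ if and only if its label is not in $L_\alpha$.*

*Proof.* We use induction on $\alpha$. All nodes lie in $N$, and the limit step is clear. Assume the statement for $\alpha$, and let $z$ be a node at time $t_n$ with label $p$.

Suppose that $p\in L_{\alpha+1}$. If $p\in K$, some compatible disturbance has the block $T_n(\xi_n)$, so $z\notin W_1$. Otherwise choose $b$ such that $(p,b,a)\in L_\alpha$ for all $a$, and take a compatible disturbance with the block $M_n(\xi_n,b)$. By (9), every motion arrives at a node with label in $L_\alpha$, and this node is outside $W_\alpha$. In both cases $z\notin W_{\alpha+1}$.

Suppose that $p\notin L_{\alpha+1}$. Then $z\in W_\alpha$. Let $w$ be any compatible disturbance, with parameters $a_k,b_k$. We construct a motion $h$ from $z$ that obeys the constraint and such that each later node, at a time $t_k>t_n$, has its label outside $L_\alpha$ and satisfies $\xi_k\ne a_k$.

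If $\xi_n=a_n$, then block $n$ of $w$ is a move, because $p\notin K$. There is $a\in[-1,1]$ with $(p,b_n,a)\notin L_\alpha$. By periodicity there are at least two such values. Use (9) to steer $\xi_{n+1}$ to one that differs from $a_{n+1}$.

Now consider any node with $k\ge n$ and $\xi_k\ne a_k$. If block $k$ is a test, pass it; there are no further nodes. If it is a move, take $u=\operatorname{sign}(\xi_k-a_k)$ on $[t_k,t_{k+1}]$. Then $|\xi_{k+1}|>1$, so both required properties hold at the next node. If $w$ has no test block, this process defines a measurable control on $[t_n,1)$, and its motion on $[t_n,1]$ has $h_2\equiv0$.

By the induction hypothesis, all nodes along $h$ from $t_n$ on lie in $W_\alpha$. It remains to check the other states $(\tau,h,w)$.

- If $\tau=1$, apply Lemma 1(d), (e).
- If $t_k<\tau<t_{k+1}$ and block $k$ is a move, apply (8) and Lemma 1(f) with $s=t_{k+1}$.
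- If $\tau>t_k$ and block $k$ is a test, then $[w]_\tau=\{w\}$, and Lemma 1(f) applies with $s=1$.

Hence $h\in\Pi(w\,|\,z,W_\alpha)$, and $z\in W_{\alpha+1}$. ∎

*Proof of Theorem 2.* The initial state is a node with label $(0)$. Lemma 3 and Lemma 2(a), (c) realize all the ranks listed in (a) and (b). No others occur, by the upper bound of Theorem 1(i) with $\lambda=\mathfrak c$ and that of Theorem 1(iii).

For (c), take $K$ from Lemma 2(b). Let $v_c=M_0(0,c)+\sum_{j\ge1}M_j(0,0)$, and let $h_c$ be its motion for $u\equiv1$. The node $z(c)=(t_1,h_c,v_c)$ depends continuously on $c$ and has label $(0,c,1)$. By Lemma 3, it lies outside $W=\bigcap_\alpha W_\alpha$ exactly when $c\in P$. ∎

This also completes the proof of Theorem 1.

**The linear game.** Here the position of the auxiliary game is stored in the phase vector, in the coordinates $x_1$ and $x_2$ alternately.

*Proof of Theorem 3.* Let $i(n)=1$ for odd $n$ and $i(n)=2$ for even $n$. With $\mathbf e_1,\dots,\mathbf e_4$ the standard basis, put
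$$G=\sum_{n\ge0}r_n\phi_{3n}\,\mathbf e_3,\qquad B=\sum_{n\ge0}r_n\bigl(\phi_{3n+1}\,\mathbf e_{i(n+1)}+\phi_{3n+2}\,\mathbf e_4\bigr).$$
Both series converge in $C^\infty$. Round $n$ occupies $[t_{3n},t_{3n+3}]$ and has three phases, in each of which only one coordinate moves. First the disturbance shifts $x_3$ by any amount in $[-r_n,r_n]$. Then the control shifts $x_{i(n+1)}$ by any such amount. Finally the control moves $x_4$.

Fix continuous $r_n$-periodic surjections $\pi_{n+1}:\mathbb R\to Q_{n+1}$ and $\mu_n:\mathbb R\to[0,1]$, arranging that $\pi_1(c/2)=(0,c,0)$ for $c\in[0,1]$. Write $p_n(x)=\pi_n(x_{i(n)})$. Take $K$ from Lemma 2(b), and a continuous function $d\ge0$ on $Q$ that vanishes exactly on $K$.

For $t\in(t_{3n+2},t_{3n+3})$ and $n\ge1$, impose the conditions
$$p_{n+1}(x)\text{ begins with }\bigl(p_n(x),\mu_n(x_3)\bigr),\qquad |x_4|\le d(p_{n+1}(x)).\tag{10}$$
Impose nothing at other times. The forbidden set is open, so its complement $F$ is closed.

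We claim that no state $(t_{3n},h,v)$ with $n\ge1$ and $p=p_n(h(t_{3n}))\in L_\alpha\setminus K$ lies in $W$. Use induction on $\alpha$; only the successor step needs proof. Given $p\in L_{\alpha+1}\setminus K$, choose $b$ such that $(p,b,a)\in L_\alpha$ for all $a$. Take $w\in\Omega$ equal to $v$ on $[0,t_{3n-2}]$ and constant on $[t_{3n},1]$, with the constant chosen so that $\mu_n(x_3(t_{3n+1}))=b$. In the continuous case, interpolate linearly in between. Since $G=0$ on $[t_{3n-2},t_{3n}]$, we have $w\sim_{t_{3n}}v$.

If the state were in $W=\mathbf A(W)$, some motion under $w$ would stay in $W$. By (10), at time $t_{3n+3}$ this motion has $p_{n+1}(x)=(p,b,a)\in L_\alpha$ for some $a$. The switching test forces $d(p,b,a)>0$, that is, $(p,b,a)\notin K$. This contradicts the induction hypothesis and proves the claim.

Let $h_c$ be a motion under $v=0$ with $x_1(t_3)=c/2$ and $x_4(t_3)=0$. We obtain it by one switch of $u$ in each of $(t_1,t_2)$ and $(t_2,t_3)$, with $u=1$ elsewhere, so that it depends continuously on $c$. Put $z(c)=(t_3,h_c,0)\in N$. If $c\in P$, then $(0,c,0)\in L_\infty\setminus K$, and the claim gives $z(c)\notin W$.

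If $c\notin P$, the controller maintains the conditions $p_n(x)\notin L_\infty$ and $x_4=0$ at the times $t_{3n}$, $n\ge1$, as follows. At time $t_{3n+1}$ he reads $b=\mu_n(x_3)$ and chooses $a$ with $(p_n(x),b,a)\notin L_\infty$. He steers $x_{i(n+1)}$ to a $\pi_{n+1}$-preimage of this position. The position is outside $K$, so he can then pass the switching test and return $x_4$ to 0.

Fix these choices once and for all. The motion up to time $s$ then depends only on $x_3|_s$, which is the same for $\sim_s$-equivalent disturbances. We obtain a single-valued resolving quasistrategy, so $z(c)\in W$. ∎

*Proof of the Corollary.* Use Theorem 2(c) or Theorem 3 to represent the set $P$ from (M2). The set $z^{-1}(W)=[0,1]\setminus P$ is not inductive, so neither is $W$.

If $N\setminus W=N\cap f^{-1}(\Psi^\infty)$, then $P=(f\circ z)^{-1}(\Psi^\infty)$. By (M1), the closure ordinal of $\Psi$ cannot be less than $\kappa_{\mathbb R}$, so it equals $\kappa_{\mathbb R}$. Applying this to the operator $\Phi$ of Section 3, whose stages are $N\setminus W_\alpha$, gives the first assertion. ∎
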